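\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\tran}{\mathrm{T}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\begin{document}

\title{The exact trade-off between bias and breakdown \\ for M-estimators of covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much resistance an M-estimator of shape can gain by giving up affine equivariance. Consider any orthogonally invariant family of covariance matrices in which $k$ eigenvalues, and no more, can be arbitrarily large relative to the smallest one. Over all geodesically convex losses, the supremum of the contamination fractions under which the bias stays bounded over the family is exactly $1/(k+1)$. For spiked families, the same limit holds without convexity for orthogonally equivariant estimating equations with unique roots. The limit is attained by the penalized and hybrid versions of Tyler's M-estimator with $\kappa=k+1$. For these we also give a relative error bound whose constants and required sample size depend on neither the dimension nor the covariance matrix.
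\end{abstract}

\section{Introduction}

The multivariate M-estimators of scatter are uniquely defined and easy to compute, but in dimension $q$ their breakdown point cannot exceed $1/q$ \cite{Maronna,Stahel,Tyler14,DT05}. Affine equivariant estimators with breakdown point near $1/2$ exist \cite{Rousseeuw,Davies}, though they lead to hard non-convex optimization problems. Another approach keeps the convexity of the M-estimators and drops their equivariance. Tyler and Yi \cite{TY} proved that the penalized M-estimators of \cite{OT} have breakdown point one if the supremum $\kappa$ of their $\psi$-function is less than one. They proved the same for their hybrid M-estimators, which connect the M-estimators to the spatial sign covariance matrix (SSCM) \cite{Visuri}. High breakdown points have since been obtained by shrinking the precision matrix as well \cite{Nikai}. General geodesically convex penalties are studied in \cite{DT16,YT26}.

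Without equivariance, however, a high breakdown point may mean little, since a constant estimator never breaks down \cite{DG}. For $\kappa<1$ the penalized M-estimator has condition number at most $1/(1-\kappa)$, whatever the shape of the data. Tyler, Yi and Nordhausen \cite[Section 5]{TYN} document the resulting bias. They propose a cross-validation rule for Tyler's weight function, and leave the general trade-off between bias and breakdown as an open problem. Behind it lies a basic question. If an M-estimator is required to follow the shape of the good data, can any choice of loss, penalty or tuning improve on $1/q$, and if so by how much?

We answer this question by requiring a single bias bound to hold over a family $\cS$ of covariance matrices, and we call the resulting threshold the uniform breakdown point. For an affine equivariant estimator this is the usual breakdown point of its shape. The answer depends on $\cS$ only through the number $k$ of eigenvalues which can be arbitrarily large relative to the smallest one.
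\begin{itemize}
\item[i)] With Tyler's weight function, the penalized and hybrid M-estimators have uniform breakdown point $\min\{1/\kappa,1-k/\kappa\}$ for $k<\kappa<q$, and zero for $\kappa\le k$. The value at $\kappa=k+1$ is $1/(k+1)$.
\item[ii)] No geodesically convex loss for shape has a uniform breakdown point above $1/(k+1)$. The loss need not be equivariant, smooth, bounded or based on Mahalanobis distances.
\item[iii)] Over spiked families, no orthogonally equivariant system of scalar, vector and matrix estimating equations with unique roots does better, even if it is non-convex and is tuned from the data.
\end{itemize}
The case $k=0$ corresponds to the breakdown point one of \cite{TY}. The case $k=q-1$ shows that the classical bound $1/q$ does not depend on affine equivariance. In between, penalization replaces the dimension by the number of spikes plus one, and the trace precision penalty is optimal.

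Result i) follows from an inequality which holds for every covariance matrix and for general weight functions. It also holds for samples whose size does not depend on $q$, and it yields a relative error bound for principal components. The closest results of this kind are in robust subspace recovery. Tyler's estimator recovers a $k$-dimensional subspace containing more than a fraction $k/q$ of the data, provided the outliers are in general position \cite{Zhang}. For arbitrary outliers, the methods in \cite{Xu,ML} tolerate a fraction of order about $1/k$, either with constants depending on how evenly the good data are spread, or for essentially noiseless data.

Section \ref{Sec:prelim} defines the uniform breakdown point and recalls the estimators. Result i) is proved in section \ref{Sec:hybrid}, and results ii) and iii) in section \ref{Sec:limits}. Section \ref{Sec:conclude} discusses their scope.

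\section{Preliminary concepts} \label{Sec:prelim}

\subsection{Uniform breakdown due to contamination}

Throughout, $q\ge2$, the center is known to be zero, and distributions put no mass at the origin. The eigenvalues of a symmetric matrix are ordered as $\lambda_1\ge\cdots\ge\lambda_q$. Without an argument they refer to the true covariance matrix $\Sigma$, and $\tau_k=\sum_{i>k}\lambda_i$. The coordinate vectors are $e_1,\ldots,e_q$. We write $F_\Sigma=N_q(0,\Sigma)$, and let $\cN_\epsilon(F)$ be the set of all distributions $(1-\epsilon)F+\epsilon Q$.

The discrepancy in shape between two positive definite matrices is measured by
\[ B(V_1,V_2)=\log\{\lambda_1(V_1^{-1}V_2)/\lambda_q(V_1^{-1}V_2)\}. \]
Thus $B(V_1,V_2)\le b$ if and only if $cV_1\le V_2\le ce^bV_1$ for some $c>0$. The function $B$ is symmetric, satisfies the triangle inequality, and is invariant under $V_i\to MV_iM^\tran$ for nonsingular $M$. On matrices of determinant one it is equivalent to the Riemannian metric used in \cite{TY}.

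A \emph{model} is a non-empty set $\cS$ of positive definite matrices which is closed under $\Sigma\to cO\Sigma O^\tran$ for $c>0$ and $O\in O(q)$. Its \emph{index} is
\[ k(\cS)=\min\Big\{k\ge0 \ \Big|\ \sup_{\Sigma\in\cS}\lambda_{k+1}/\lambda_q<\infty\Big\}. \]
For example, the spiked model $\{\sigma^2I_q+MM^\tran \mid \sigma>0,\ M\in\R^{q\times k}\}$ with $k<q$ has index $k$. A model with bounded condition numbers has index $0$. A model containing $\diag(1,\ldots,1,\sigma^2)$ for arbitrarily small $\sigma$ has index $q-1$.

For a scatter or shape functional $T$, define the maximum bias and the \emph{uniform breakdown point} over $\cS$ by
\begin{align*}
b(\epsilon;\cS,T)&=\sup\big\{B(\Sigma,T(P)) \mid \Sigma\in\cS,\ P\in\cN_\epsilon(F_\Sigma)\big\},\\
\epsilon^*(\cS;T)&=\sup\{0\le\epsilon<1 \mid b(\epsilon;\cS,T)<\infty\},
\end{align*}
with $\sup\emptyset=0$. The bias is infinite if some $T(P)$ does not exist, and if $T(P)$ is not unique then the supremum includes all of its values. Since $F_\Sigma\in\cN_\epsilon(F_\Sigma)$, this criterion accounts for the bias due to penalization as well as the bias due to outliers. It does not require Fisher consistency. Maximizing the contamination bias over the parameter space is an established idea; see e.g.\ \cite{HS}.

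\subsection{Penalized and hybrid M-estimators} \label{Sec:pen}

A real function $f$ of a positive definite matrix is \emph{geodesically convex}, or g-convex, if $s\mapsto f(Me^{sY}M^\tran)$ is convex for every nonsingular $M$ and symmetric $Y$. Such a function is continuous and has a subgradient at each $\Gamma>0$ \cite[Chapter 3]{Udriste}. That is, there is a symmetric $G$ with
\begin{equation} \label{eq:sub}
f(\Gamma^{1/2}e^Y\Gamma^{1/2})\ge f(\Gamma)+\tr(GY) \quad\text{for all symmetric } Y.
\end{equation}

Let $u(s)>0$ be continuous and non-increasing on $(0,\infty)$. Suppose $\psi(s)=su(s)$ is non-decreasing, with $\kappa=\psi(\infty)<\infty$. For $\eta>0$, the penalized M-functional $\Sigma_\eta(P)$ is the solution $\Gamma>0$ of
\begin{equation} \label{eq:M}
\Gamma=E_P\{u(x^\tran\Gamma^{-1}x)xx^\tran\}+\eta I_q,
\end{equation}
and the hybrid M-functional is $V_\eta(P)=\Sigma_\eta(P)-\eta I_q$. With $\rho'=u$, the solutions of \eqref{eq:M} are the critical points of
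\begin{equation} \label{eq:obj}
E_P\{\rho(x^\tran\Gamma^{-1}x)-\rho(x^\tran x)\}+\log\det\Gamma+\eta\,\tr(\Gamma^{-1}).
\end{equation}
This function is strictly g-convex, so there is at most one solution \cite{OT,DT16}. For Tyler's weight function $u(s)=\kappa/s$, equation \eqref{eq:M} involves only $x/\|x\|$. The results below for this weight function therefore hold with $F_\Sigma$ replaced by any elliptical distribution with scatter matrix $\Sigma$.

\section{Uniform breakdown properties of the penalized and hybrid M-estimators} \label{Sec:hybrid}

We first show that, under arbitrary contamination, the penalized M-estimator is proportional to $\Sigma+\nu I_q$ up to a constant factor. The ridge $\nu$ is bounded in terms of the variance outside the first $k$ principal components. The first $k$ eigenvalues, however large and however unequal, do not affect this bound or the constants.

\begin{theorem} \label{Thrm:ridge}
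Let $k\ge0$ be an integer and $0\le\epsilon<\min\{1/\kappa,1-k/\kappa\}$. There are positive constants $C,c,n_0$ depending only on $(k,\kappa,\epsilon)$, and a constant $s_0\ge0$ depending also on $u$, with $s_0=0$ for $u(s)=\kappa/s$, such that the following hold for all $q>\kappa$, $\eta>0$ and $\Sigma>0$.
\begin{itemize}
\item[i)] For every $P\in\cN_\epsilon(F_\Sigma)$, the matrix $\Sigma_\eta(P)$ exists, and for some $\nu$ with $0<\nu\le C(\tau_k+\eta s_0)$,
\begin{equation} \label{eq:ridge}
C^{-1}(\Sigma+\nu I_q)\le\frac{\nu}{\eta}\,\Sigma_\eta(P)\le C(\Sigma+\nu I_q).
\end{equation}
In addition, $C^{-1}\Sigma\le(\nu/\eta)V_\eta(P)\le C(\Sigma+\nu I_q)$.
\item[ii)] Let $F_n$ be the empirical distribution of a random sample of size $n\ge n_0$ from $F_\Sigma$. With probability at least $1-e^{-cn}$, the statements in i) about $\Sigma_\eta(P)$ hold simultaneously for all $P\in\cN_\epsilon(F_n)$.
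\end{itemize}
\end{theorem}

\noindent
The proof uses small ball estimates in the spirit of \cite{KM}. The subspace condition in its last step is the existence condition of \cite{OT,Sun}.

\medskip\noindent
\emph{Proof:} Replacing $x$ by $x/\sqrt\eta$ and rotating, we may take $\eta=1$ and $\Sigma=\diag(\lambda_1,\ldots,\lambda_q)$. Choose $0<\delta\le1/14$ with
\[ (1-\epsilon)\kappa(1-9\delta)>k \quad\text{and}\quad \epsilon\kappa+6\delta\kappa<1, \]
and choose $s_0$ so that $\psi(s)\ge(1-\delta)\kappa$ for $s>s_0$. Take an integer $J\ge2\lceil\kappa\rceil$ so large that $\theta=24/J$ satisfies $\theta\le1/2$ and $\kappa\theta+2\sqrt{2\kappa\theta}\le\delta^3/4$. Put $j=\min\{J,q\}$.

Split $x=x_{(1)}+x_{(2)}$ and $\Sigma=\Sigma_{(1)}+\Sigma_{(2)}$ according to the first $j$ and the last $q-j$ coordinates. Let $g\in\R^j$ have entries $e_i^\tran x/\sqrt{\lambda_i}$, and let $\tilde x$ be the projection of $x$ onto the last $q-k$ coordinates. If $j=q$, then $x_{(2)}=0$ and we set $\lambda_{j+1}=0$. We use the following properties of the uncontaminated distribution $F$:
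\begin{itemize}
\item[(a)] $E_F(gg^\tran)\le2I_j$, and $F(|v^\tran g|\le\delta)\le\delta$ for all unit vectors $v\in\R^j$;
\item[(b)] $E_F\|x_{(2)}\|^2\le2\tau_j$, \ $E_F\|\tilde x\|^2\le2\tau_k$, and $F(\|x_{(2)}\|^2<\delta^2\tau_j/2)\le2\delta$;
\item[(c)] $E_F(x_{(2)}x_{(2)}^\tran)\le8(\lambda_{j+1}+\tau_j/J)I_q$.
\end{itemize}
To verify them, suppose $\Pr(|\xi_i|\le\delta)\le p$ and $w_i\ge0$ for all $i$. Markov's inequality applied to $\sum_iw_i1\{|\xi_i|\le\delta\}$ gives
\begin{equation} \label{eq:ball}
\Pr\Big(\sum_iw_i\xi_i^2<\frac{\delta^2}{2}\sum_iw_i\Big)\le2p.
\end{equation}
Hence (a)--(c) hold for $F_\Sigma$, with the two probabilities at most $0.8\delta$ and $1.6\delta$. For $F_n$, the probability bounds then follow from the Vapnik--Chervonenkis inequality for slabs in $\R^j$ and from Hoeffding's inequality, and the moment bounds in (b) follow from Bernstein's inequality \cite{Vershynin}. The two matrix bounds follow from the fact that a matrix with $n$ independent $N(0,\Lambda)$ rows has operator norm at most $(\sqrt n+t)\|\Lambda\|^{1/2}+(\tr\,\Lambda)^{1/2}$ with probability at least $1-e^{-t^2/2}$ \cite{Gordon,Vershynin}. Since $j\le J$, all of (a)--(c) hold for $F_n$ with probability at least $1-e^{-cn}$ when $n\ge n_0$, where $c$ and $n_0$ depend only on $\delta$ and $J$.

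Now let $P\in\cN_\epsilon(F)$ and suppose $\Gamma$ solves \eqref{eq:M}. Put $A=\Gamma^{-1}$, $s=x^\tran Ax$ and $z=A^{1/2}x/\sqrt s$. Then
\begin{equation} \label{eq:white}
D:=I_q-A=E_P\{\psi(s)zz^\tran\},
\end{equation}
so that $0\le D<I_q$ and $\tr\,D\le\kappa$. Define $m=\tr(A\Sigma)$ and $\nu=1/u(m)$, and note that $m\le\kappa\nu$.

\smallskip
\emph{Step 1: $s$ is usually of order $m$.} We have $m=\sum_i\lambda_i(1-D_{ii})\ge\tau_{\lceil\kappa\rceil}$. It follows that $\tau_j\le m$ and $\lambda_{j+1}\le2m/J$, and so by (c),
\begin{equation} \label{eq:tail}
E_F(x_{(2)}x_{(2)}^\tran)\le\theta mI_q \quad\text{and}\quad \Sigma_{(2)}\le\theta mI_q.
\end{equation}
Write
\[ s=x_{(1)}^\tran Ax_{(1)}+\|x_{(2)}\|^2+r, \qquad r=2x_{(1)}^\tran Ax_{(2)}-x_{(2)}^\tran Dx_{(2)}. \]
In block notation, $A^2\le A$ gives $A_{12}A_{21}\le A_{11}-A_{11}^2=A_{11}D_{11}$. Thus $A_{12}=A_{11}^{1/2}D_{11}^{1/2}W$ with $\|W\|\le1$, and the singular values of $\Sigma_{11}^{1/2}A_{12}$ sum to at most $\{\tr(\Sigma_{11}A_{11})\,\tr\,D_{11}\}^{1/2}\le\sqrt{m\kappa}$. Applying the Cauchy--Schwarz inequality to each term of the singular value decomposition, we obtain from (a) and \eqref{eq:tail} that $E_F|x_{(1)}^\tran Ax_{(2)}|\le m\sqrt{2\kappa\theta}$. Also $E_F(x_{(2)}^\tran Dx_{(2)})\le\kappa\theta m$. Therefore $E_F|r|\le\delta^3m/4$, and $E_F(s)\le5m$.

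Next, $x_{(1)}^\tran Ax_{(1)}=\sum_iw_i(v_i^\tran g)^2$ for unit vectors $v_i$ and weights $w_i\ge0$ with sum $\tr(A\Sigma_{(1)})\ge m-\tau_j$. By (a), (b) and \eqref{eq:ball}, we have $s-r\ge\delta^2m/2$ with $F$-probability at least $1-4\delta$. Markov's inequality for $|r|$ and for $s$ now gives
\[ F(\cG)\ge1-6\delta, \quad\text{where}\quad \cG=\{\delta^2m/4\le s\le5m/\delta\}. \]
On $\cG$, the monotonicity of $u$ and $\psi$ implies $\delta/5\le\nu u(s)\le4/\delta^2$.

\smallskip
\emph{Step 2: the matrix inequalities.} For every $x$ we have $u(s)xx^\tran\le\kappa\Gamma$. Using this for the contamination and on the complement of $\cG$ yields
\[ (1-\epsilon\kappa-6\delta\kappa)\,\nu\Gamma\le\nu I_q+4\delta^{-2}E_F(xx^\tran)\le\nu I_q+4\delta^{-2}(4\Sigma+mI_q). \]
Since $m\le\kappa\nu$, this proves the upper bounds. For the lower bounds, note that
\begin{equation} \label{eq:low}
\nu(\Gamma-I_q)\ge(1-\epsilon)(\delta/5)\,E_F(1_\cG\,xx^\tran).
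\end{equation}
By (a), $E_F(1_\cG\,gg^\tran)\ge\delta^2(1-7\delta)I_j\ge\delta^2I_j/2$. Combining this with \eqref{eq:tail} and $xx^\tran\ge\frac12x_{(1)}x_{(1)}^\tran-x_{(2)}x_{(2)}^\tran$ gives
\[ E_F(1_\cG\,xx^\tran)+mI_q\ge\delta^2\Sigma/4. \]
Together with \eqref{eq:low} and $m\le\kappa\nu$, this proves the lower bound in \eqref{eq:ridge}. For $F=F_\Sigma$, the small ball bound in (a) holds for the whole vector $\Sigma^{-1/2}x$. Then $E_F(1_\cG\,xx^\tran)\ge\delta^2\Sigma/2$, and \eqref{eq:low} gives the lower bound for $V_\eta$.

\smallskip
\emph{Step 3: the size of $\nu$.} Let $R$ be the orthogonal projection onto the span of $A^{1/2}e_1,\ldots,A^{1/2}e_k$. Since $A\le I_q$, we have $\|(I_q-R)z\|^2\le\|\tilde x\|^2/s$. Suppose that $m>m_*:=8\tau_k/\delta^4+4s_0/\delta^2$. The event $\cG\cap\{\|\tilde x\|^2\le2\tau_k/\delta\}$ has $F$-probability at least $1-7\delta$, and on it $\|Rz\|^2\ge1-\delta$ and $\psi(s)\ge(1-\delta)\kappa$. By \eqref{eq:white},
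\[ k\ge\tr(RD)\ge(1-\epsilon)\kappa(1-\delta)^2(1-7\delta)>k, \]
which is impossible. Hence $m\le m_*$. As $m_*>s_0$, we get $\nu\le1/u(m_*)\le m_*/\{(1-\delta)\kappa\}$.

\smallskip
\emph{Step 4: existence.} Every proper subspace $U$ has $F_\Sigma(U)=0$, and with probability one $F_n(U)\le\dim(U)/n$ for all such $U$. Take $n_0>\kappa/(1-\epsilon\kappa)$. Since also $\kappa<q$, we have $\kappa P(U)<\dim U$ for every non-zero subspace $U$, including $\R^q$.

The right side of \eqref{eq:M} is non-decreasing in $\Gamma$. The fixed-point iterates $\Gamma_l$ started at $I_q$ therefore increase, and $A_l=\Gamma_l^{-1}$ decreases to a limit. If this limit is nonsingular, its inverse solves \eqref{eq:M}. Otherwise, let $U$ be its null space, and let $R_l$ project onto eigenvectors for the $\dim U$ smallest eigenvalues of $A_l$. From $\Gamma_l\le\Gamma_{l+1}$ we get $I_q-A_l\le\kappa E_P(z_lz_l^\tran)$, where $z_l=A_l^{1/2}x/\|A_l^{1/2}x\|$. Now $\tr\{R_l(I_q-A_l)\}\to\dim U$, whereas $R_lz_l\to0$ for $x\notin U$. This gives $\dim U\le\kappa P(U)$, a contradiction.
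\hfill$\square$

\begin{remark} \label{Rem:pca}
Let $u(s)=\kappa/s$, and let $\widehat\Pi$ project onto the first $k$ eigenvectors of $\Sigma_\eta(P)$, which are also those of $V_\eta(P)$. By \eqref{eq:ridge}, the $i$th eigenvalue of $(I_q-\widehat\Pi)\Sigma(I_q-\widehat\Pi)$ is at most $\min\{\lambda_i,C^2(\lambda_{k+1}+\nu)\}$. Hence
\[ \tr\{(I_q-\widehat\Pi)\Sigma\}\le\{1+kC^2(1+C)\}\,\tau_k. \]
So for $\kappa=k+1<q$ and any fraction $\epsilon<1/(k+1)$ of arbitrary outliers, the unexplained variance is within a constant factor of its minimum. Neither this factor nor the sample size depends on $q$ or $\Sigma$. For uncontaminated data, approximation up to a ridge proportional to $\tau_k$ is used in this way in \cite{CMM}.
\end{remark}

For Tyler's weight function, both restrictions on $\epsilon$ in Theorem \ref{Thrm:ridge} are sharp.

\begin{theorem} \label{Thrm:exact}
Let $u(s)=\kappa/s$ with $0<\kappa<q$, and let $\eta>0$. For every model $\cS$ of index $k$,
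\[ \epsilon^*(\cS;\Sigma_\eta)=\epsilon^*(\cS;V_\eta)=\max\Big\{0,\ \min\Big(\frac1\kappa,\ 1-\frac k\kappa\Big)\Big\}. \]
\end{theorem}

\noindent
\emph{Proof:} For $\epsilon<\min\{1/\kappa,1-k/\kappa\}$, Theorem \ref{Thrm:ridge} bounds the bias of both functionals by $\log\{C^2(1+C\tau_k/\lambda_q)\}$, which is bounded over $\cS$. If $\epsilon\kappa\ge1$ and $Q$ is a point mass, then \eqref{eq:white} contradicts $D<I_q$, and so there is no solution.

Finally, suppose $\epsilon>0$ and $(1-\epsilon)\kappa<k$. Take $\Sigma=\diag(\lambda_1,\ldots,\lambda_q)\in\cS$, and let $Q$ be standard normal on the span of $e_{k+1},\ldots,e_q$. If a solution $\Gamma$ exists, it is diagonal by uniqueness and invariance under sign changes. By \eqref{eq:white}, $\sum_{i\le k}D_{ii}\le(1-\epsilon)\kappa$ and $\sum_{l>k}D_{ll}\ge\epsilon\kappa$. So there are $i\le k<l$ with $D_{ii}\le(1-\epsilon)\kappa/k<1$ and $D_{ll}\ge\epsilon\kappa/q$. For both $\Gamma=(I_q-D)^{-1}$ and $\Gamma-I_q$, the ratio of the $i$th to the $l$th diagonal entry is then bounded above independently of $\Sigma$. The bias is thus at least $\log(\lambda_k/\lambda_{k+1})$ minus a constant, and this is unbounded over $\cS$.
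\hfill$\square$

\section{Limits for general M-estimators} \label{Sec:limits}

The expression in Theorem \ref{Thrm:exact} is largest at $\kappa=k+1$. We now show that its value there cannot be improved by using another loss or another penalty.

\subsection{Convex losses without equivariance}

By a \emph{convex shape loss} we mean any real function $\ell(x,\Gamma)$ which is measurable in $x$, is g-convex in $\Gamma$, and satisfies $\ell(x,c\Gamma)=\ell(x,\Gamma)$ for $c>0$. Any penalty is absorbed into $\ell$. We subtract $\ell(x,I_q)$, so that $\ell(x,I_q)=0$, and assume that $\ell(\cdot,\Gamma)$ is then integrable under each $F_\Sigma$. The corresponding M-functional $T(P)$ minimizes
\[ L(\Gamma;P)=E_P\,\ell(x,\Gamma). \]
Contaminations under which $\ell$ is not integrable may be disregarded. An example, for $0<\kappa\le q$, is
\begin{equation} \label{eq:lk}
\ell_\kappa(x,\Gamma)=\kappa\log\frac{x^\tran\Gamma^{-1}x}{x^\tran x}+\log\det\Gamma+(q-\kappa)\log\frac{\tr(\Gamma^{-1})}{q}.
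\end{equation}
For $\kappa<q$ this arises, up to a constant, by minimizing \eqref{eq:obj} with $u(s)=\kappa/s$ over the scale of $\Gamma$. Its minimizers are then the multiples of $\Sigma_\eta(P)$. For $\kappa=q$ it defines Tyler's M-functional \cite{Tyler87}.

\begin{theorem} \label{Thrm:main}
Let $\cS$ be any model of index $k$. The M-functional $T$ of every convex shape loss satisfies
\[ \epsilon^*(\cS;T)\le\frac1{k+1}, \]
and equality holds for the loss \eqref{eq:lk} with $\kappa=k+1$.
\end{theorem}

The number $1/(k+1)$ also appears in an example from subspace recovery, in which the good data lie on $k$ coordinate axes and the outliers on one more \cite{Xu}, \cite[Example 1]{ML}. There the good data cannot be identified. For normal data there is no such obstacle, since high breakdown affine equivariant functionals have $\epsilon^*=1/2$ on the unrestricted model. The proof shows that a convex loss nevertheless behaves as if the data formed such a configuration. It uses the following lemma, in which
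\[ \chi(w,\Gamma)=\lambda_1(\Gamma)\,w^\tran\Gamma^{-1}w/\|w\|^2\ge1. \]

\begin{lemma} \label{Lem:reflect}
Let $e$ be a unit eigenvector for the largest eigenvalue of $\Gamma>0$, let $w\ne0$, and put $\chi=\chi(w,\Gamma)$. There is a symmetric orthogonal matrix $O$ such that $Ow=\|w\|e$ and $(16\chi)^{-1}\Gamma\le O\Gamma O\le16\chi\Gamma$.
\end{lemma}

\noindent
\emph{Proof:} Assume $\|w\|=\lambda_1(\Gamma)=1$. Choose $\sigma=\pm1$ with $\sigma e^\tran w\ge0$, and put $v=(w+\sigma e)/\|w+\sigma e\|$ and $O=\sigma(2vv^\tran-I)$. Then $Ow=e$, and
\[ \|\Gamma^{-1/2}O\Gamma^{1/2}\|\le1+2\|\Gamma^{-1/2}v\|\,\|\Gamma^{1/2}v\|\le1+\sqrt2(\sqrt\chi+1)\le4\sqrt\chi. \]
This is the upper bound. The lower bound follows on conjugating it by $O$.
\hfill$\square$

\medskip\noindent
\emph{Proof of Theorem \ref{Thrm:main}:} Equality for $k+1<q$ follows from Theorem \ref{Thrm:exact}. For $k+1=q$ it holds because Tyler's M-functional is affine equivariant and has contamination breakdown point $1/q$ at every distribution giving no mass to hyperplanes \cite{DT05}.

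The upper bound is trivial for $k=0$. Let $k\ge1$, and suppose that $b=b(\epsilon;\cS,T)$ is finite for some $1/(k+1)<\epsilon<1$. Choose diagonal matrices $\Sigma_n\in\cS$ with non-increasing entries and $\lambda_1(\Sigma_n)=1$, such that
\[ t_n=\log\{\lambda_k(\Sigma_n)/\lambda_{k+1}(\Sigma_n)\}\to\infty. \]
Passing to a subsequence, we may assume their entries converge. Put $d_n=B(I_q,\Sigma_n)\ge t_n$. For symmetric $Y$ write $|Y|=\lambda_1(Y)-\lambda_q(Y)$, so that $B(\Gamma,\Gamma^{1/2}e^Y\Gamma^{1/2})=|Y|$.

\smallskip
\emph{Step 1: the loss is Lipschitz, uniformly in $x$.} Fix $x$ and $\Gamma$, and let $G$ be a subgradient of $\ell(x,\cdot)$ at $\Gamma$. Scale invariance gives $\tr\,G=0$, and hence $\tr(GY)\ge-q|G||Y|$ for all symmetric $Y$. Let $Y_n$ have the eigenvalues of $\log\Sigma_n$ and the same ordered eigenvectors as $G$. Then
\[ \tr(GY_n)=\frac1q\sum_{i<l}\{\lambda_i(G)-\lambda_l(G)\}\{\lambda_i(Y_n)-\lambda_l(Y_n)\}\ge|G|d_n/q. \]
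By compactness, there is a finite set $\cO_n$ of rotations $O\Sigma_nO^\tran$ such that every rotation of $\Sigma_n$ is within $B$-distance one of $\cO_n$. The eigenvalues of $\Gamma^{1/2}e^{Y_n}\Gamma^{1/2}$ are those of $\Sigma_n$ multiplied by factors in $[\lambda_q(\Gamma),\lambda_1(\Gamma)]$. So this matrix is within distance $1+B(I_q,\Gamma)$ of some $\Sigma'\in\cO_n$.

Let $P$ be $F_{\Sigma'}$ contaminated by a point mass $\epsilon$ at $x$, and write a minimizer of $L(\cdot;P)$ as $T'=\Gamma^{1/2}e^Y\Gamma^{1/2}$. Then $B(e^Y,e^{Y_n})\le b':=b+1+B(I_q,\Gamma)$. Since the logarithm is operator monotone, $|Y-Y_n|\le b'$. From \eqref{eq:sub} and $L(T';P)\le L(I_q;P)=0$ we obtain
\begin{equation} \label{eq:grad}
\epsilon\{\ell(x,\Gamma)+|G|(d_n/q-qb')\}\le\epsilon\,\ell(x,T')\le-(1-\epsilon)L(T';F_{\Sigma'}).
\end{equation}

First take $\Gamma=I_q$, and fix $n$ with $d_n/q>qb'$. The right side of \eqref{eq:grad} is bounded above independently of $x$, because $\cO_n$ is finite and each $L(\cdot;F_{\Sigma'})$ attains its minimum. Thus the subgradients at $I_q$ are uniformly bounded, and $\ell(x,\cdot)\ge-K_0B(I_q,\cdot)$ for some $K_0$ and all $x$. For general $\Gamma$, the right side of \eqref{eq:grad} is now at most $K_0(d_n+b)$. Dividing by $d_n$ and letting $n\to\infty$ gives $|G|\le qK_0/\epsilon$. So, with $K=q^2K_0/\epsilon$,
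\[ |\ell(x,\Gamma)-\ell(x,\Gamma')|\le KB(\Gamma,\Gamma') \quad\text{for all } x,\Gamma,\Gamma'. \]
In particular, $\ell$ is integrable under every distribution.

\smallskip
\emph{Step 2: averaging over rotations.} By Step 1, $L(\Sigma;P)\le\min_\Gamma L(\Gamma;P)+Kb$ for $\Sigma\in\cS$ and $P\in\cN_\epsilon(F_\Sigma)$. Define
\[ \bar\ell(x,\Gamma)=\int\ell(Ox,O\Gamma O^\tran)\,dO, \qquad \bar L(\Gamma;P)=E_P\,\bar\ell(x,\Gamma), \]
where $dO$ is Haar probability measure on $O(q)$. The loss $\bar\ell$ is g-convex, $K$-Lipschitz and orthogonally invariant. Since $\cS$ is closed under rotations,
\begin{equation} \label{eq:regret}
\bar L(\Sigma;P)\le\bar L(\Gamma;P)+Kb \quad\text{for all } \Sigma\in\cS,\ P\in\cN_\epsilon(F_\Sigma),\ \Gamma>0.
\end{equation}

Let $Q_0=F_{\Sigma_1}$. For each $O$, the function $L(\cdot;F_{O\Sigma_1O^\tran})$ is g-convex and has a non-empty $B$-bounded set of minimizers. It therefore tends to infinity with $B(I_q,\cdot)$. It is also bounded below by $-K(d_1+b)$. By Fatou's lemma, $\bar L(\Gamma;Q_0)\to\infty$ as $B(I_q,\Gamma)\to\infty$. Since $\bar L(I_q;Q_0)=0$, convexity then gives $\bar L(\Sigma_n;Q_0)\ge c_0d_n$ for some $c_0>0$ and all large $n$.

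\smallskip
\emph{Step 3: replacing the good data by one direction.} We now suppress the subscript $n$. All terms $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$. Write $x=\Sigma^{1/2}g$ with $g$ standard normal. Then $\|x\|^2=g_1^2+\sum_{i>1}\lambda_ig_i^2$. Since $g_1^2$ has a density and the $\lambda_i$ converge, $\|x\|$ converges in total variation to a random variable $R>0$. For $w\ne0$ put
\[ h(w,\Gamma)=E\,\bar\ell(Rw/\|w\|,\Gamma). \]
This function does not depend on $n$, and it inherits the convexity, Lipschitz and invariance properties of $\bar\ell$. Suppose $e_1$ is a leading eigenvector of $\Gamma$. By Lemma \ref{Lem:reflect},
\begin{equation} \label{eq:move}
|h(w,\Gamma)-h(e_1,\Gamma)|\le2K\log\{16\chi(w,\Gamma)\},
\end{equation}
and the same bound holds for $|\bar\ell(w,\Gamma)-\bar\ell(\|w\|e_1,\Gamma)|$.

We compare $\Sigma$ with matrices in which the gap after the $k$th eigenvalue is closed, namely
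\[ \Gamma_s=\diag(e^{-s}\lambda_1,\ldots,e^{-s}\lambda_k,\ e^{-s}\lambda_k,\ \lambda_{k+2},\ldots,\lambda_q), \qquad 0\le s\le t. \]
Note that $B(\Sigma,\Gamma_s)=t$. If $\Gamma$ is $I_q$, $\Sigma$ or $\Gamma_s$, then $e_1$ is a leading eigenvector and $\chi(x,\Gamma)\le\|g\|^2/g_1^2$. The logarithm of this bound is integrable. Using also the convergence in total variation, we obtain for $\Gamma=I_q$ and for $\Gamma=\Gamma_s$ that
\begin{equation} \label{eq:good}
\bar L(\Sigma;F_\Sigma)-\bar L(\Gamma;F_\Sigma)=h(e_1,\Sigma)-h(e_1,\Gamma)+o\{B(\Sigma,\Gamma)\}.
\end{equation}

\smallskip
\emph{Step 4: shrinking along an observation increases its loss linearly.} Apply \eqref{eq:regret} and \eqref{eq:good} with $\Gamma=I_q$ and contamination $Q_0$. This gives $h(e_1,\Sigma)\le-\beta d$ for some fixed $\beta>0$ and all large $n$. The function $h(e_1,\diag(e^{a_1},\ldots,e^{a_q}))$ is convex in $a$, symmetric in $a_2,\ldots,a_q$, and unchanged when a constant is added to all $a_i$. Averaging over permutations of $a_2,\ldots,a_q$ shows that
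\[ h(e_1,\exp(se_1e_1^\tran))\le-\beta s \]
for some $s\in[d/(q-1),d]$. Since $d\to\infty$ and $h(e_1,I_q)=0$, convexity extends this inequality to all $s\ge0$. By invariance it holds with any unit vector in place of $e_1$.

Now take any $\Gamma>0$ and any unit vector $z$, and put $y=\Gamma^{1/2}z$. Consider the geodesic
\[ \gamma(s)=\Gamma^{1/2}\exp(szz^\tran)\Gamma^{1/2}=\Gamma+(e^s-1)yy^\tran. \]
As $s\to\infty$, it stays within bounded distance of $\exp(syy^\tran/\|y\|^2)$. The convex function $s\mapsto h(y,\gamma(s))$ thus has slope at most $-\beta$ at $+\infty$, and hence everywhere on $\R$. Consequently,
\begin{equation} \label{eq:slope}
h(y,\gamma(-s))\ge h(y,\Gamma)+\beta s \quad\text{for all } s\ge0.
\end{equation}

\smallskip
\emph{Step 5: $k+1$ approximate rotations of $\Sigma$.} Let $U$ be the span of $e_1,\ldots,e_{k+1}$. Fix an orthonormal basis $z_0,\ldots,z_k$ of $U$, not depending on $n$, in which every vector has all of its first $k+1$ coordinates non-zero. Put
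\[ \Sigma^{(i)}=\Gamma_0^{1/2}\exp(-tz_iz_i^\tran)\Gamma_0^{1/2}, \qquad \xi_i=\Gamma_0^{-1/2}z_i, \qquad y=\Gamma_0^{1/2}z_0. \]
Then
\begin{align*}
(\Sigma^{(i)})^{-1}&=\Gamma_0^{-1}+(e^t-1)\xi_i\xi_i^\tran,\\
\Sigma^{-1}&=\Gamma_0^{-1}+(e^t-1)\lambda_k^{-1}e_{k+1}e_{k+1}^\tran.
\end{align*}
The restriction of $\Gamma_0^{-1}$ to $U$ has largest eigenvalue $1/\lambda_k$, with eigenvector $e_{k+1}$. Moreover, $(e_{k+1}^\tran z_i)^2\le\lambda_k\|\xi_i\|^2\le1$. Apply Lemma \ref{Lem:reflect} to this restriction and to $\xi_i$, for which $\chi=1/(\lambda_k\|\xi_i\|^2)=O(1)$. Extending by the identity on $U^\perp$, we obtain a symmetric orthogonal $O_i$ with $O_i\xi_i=\|\xi_i\|e_{k+1}$ and $O_i\Gamma_0^{-1}O_i\asymp\Gamma_0^{-1}$. Here $\asymp$ denotes matrix inequalities in both directions, with constants free of $n$. The two displayed identities now give
\[ O_i\Sigma^{(i)}O_i\asymp\Sigma. \]
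With $y_i=O_iy$, it follows that $h(y,\Sigma^{(i)})=h(y_i,\Sigma)+O(1)$. Note also that $\|y_i\|^2=\|y\|^2\ge(e_1^\tran z_0)^2$. Define
\[ H_{\rm in}=h(e_1,\Sigma), \qquad H_{\rm out}=h(y_0,\Sigma), \qquad M_s=h(e_1,\Gamma_s). \]

For $i\ge1$ we have $y^\tran(\Sigma^{(i)})^{-1}y=1$, and so $\chi(y_i,\Sigma)=O(1)$. By \eqref{eq:move},
\begin{equation} \label{eq:inout}
h(y,\Sigma^{(i)})=H_{\rm in}+O(1)\ \ (i\ge1), \qquad h(y,\Sigma^{(0)})=H_{\rm out}+O(1).
\end{equation}
Both $w=y$ and $w=y_0$ lie in $U$ and satisfy $w^\tran\Gamma_0^{-1}w=O(1)$. Hence $\chi(w,\Gamma_s)=\chi(w,\Gamma_0)=O(1)$, and uniformly in $0\le s\le t$,
\begin{equation} \label{eq:mid}
h(y,\Gamma_s)=M_s+O(1), \qquad h(y_0,\Gamma_s)=M_s+O(1).
\end{equation}

\smallskip
\emph{Step 6: the contradiction.} Let $\bar s=t/(k+1)$. The matrices $-tz_iz_i^\tran$ commute, and their average is $-\bar s$ times the projection onto $U$. By g-convexity, the average of the $h(y,\Sigma^{(i)})$ is at least $h(y,\Gamma_{\bar s})$. By \eqref{eq:inout} and \eqref{eq:mid},
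\[ \frac k{k+1}H_{\rm in}+\frac1{k+1}H_{\rm out}\ge M_{\bar s}-O(1). \]
Next apply \eqref{eq:regret} with $\Gamma=\Gamma_{\bar s}$, taking the contamination to be the distribution of $Ry_0/\|y_0\|$. By \eqref{eq:good} and \eqref{eq:mid},
\[ (1-\epsilon)H_{\rm in}+\epsilon H_{\rm out}\le M_{\bar s}+o(t). \]
Since $\epsilon>1/(k+1)$, subtracting gives $H_{\rm out}-H_{\rm in}\le o(t)$.

On the other hand, \eqref{eq:regret} and \eqref{eq:good} with $P=F_\Sigma$ and $\Gamma=\Gamma_0$ give $H_{\rm in}\le M_0+o(t)$. Also, \eqref{eq:slope} with $\Gamma=\Gamma_0$, $z=z_0$ and $s=t$ gives $H_{\rm out}\ge M_0+\beta t-O(1)$. Thus $H_{\rm out}-H_{\rm in}\ge\beta t-o(t)$, which is a contradiction.
\hfill$\square$

\subsection{Equivariant equations without convexity}

Many regularized estimators are defined by estimating equations rather than by a convex shape loss, and they may involve auxiliary scales, centers or target matrices. For spiked models, a direct symmetry argument gives the same limit for these.

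Let $\Theta$ be any set on which $O(q)$ acts. Let $\Psi(x,\vartheta)$, for $\vartheta\in\Theta$, be a finite list of scalars, $q$-vectors and $q\times q$ matrices. Suppose that under $(x,\vartheta)\to(Ox,O\vartheta)$ these transform as $c\to c$, $v\to Ov$ and $M\to OMO^\tran$ respectively. Let $\Gamma(\vartheta)>0$ satisfy $\Gamma(O\vartheta)=O\Gamma(\vartheta)O^\tran$, and define $T(P)=\Gamma(\vartheta)$, where $\vartheta$ solves
\begin{equation} \label{eq:Z}
E_P\Psi(x,\vartheta)=0.
\end{equation}
We assume that \eqref{eq:Z} has exactly one root whenever $P$ is a mixture of rotations of some $F_\Sigma$. Whenever they are uniquely defined, this class contains the SSCM, the penalized and hybrid M-estimators for any weight function, the estimators of \cite{Nikai}, and multi-step combinations of these.

\begin{theorem} \label{Thrm:Z}
Let $1\le k<q$ and $\Sigma=\diag(\lambda I_k,I_{q-k})$ with $\lambda>1$. There is a distribution $P\in\cN_{1/(k+1)}(F_\Sigma)$ at which every such system \eqref{eq:Z} has a root with
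\[ B(\Sigma,\Gamma(\vartheta))\ge\log\lambda=B(\Sigma,I_q). \]
In particular, $\epsilon^*(\cS;T)\le1/(k+1)$ if $\cS$ contains these matrices for arbitrarily large $\lambda$.
\end{theorem}

\noindent
\emph{Proof:} Let $U$ be the span of $e_1,\ldots,e_{k+1}$, and write $x=rw+v$, where $r>0$, $w$ is a unit vector in $U$, and $v\in U^\perp$. Under $F_\Sigma$, the conditional density of $w$ given $(r,v)$ is proportional to $\exp\{-r^2(1-1/\lambda)w_{k+1}^2/2\}$. This decreases in $w_{k+1}^2$, and so $p=E(w_{k+1}^2\mid r,v)\le1/(k+1)$. Put
\[ \alpha=\frac{1/(k+1)-p}{1-p}\in\Big[0,\frac1{k+1}\Big]. \]
Define $P$ by keeping $(r,v)$ and, with probability $\alpha$, replacing $w$ by $\pm e_{k+1}$ with a random sign. Then $P\in\cN_{1/(k+1)}(F_\Sigma)$. Under $P$, with $\Pi_U$ the projection onto $U$,
\[ E(w\mid r,v)=0 \quad\text{and}\quad E(ww^\tran\mid r,v)=\Pi_U/(k+1). \]

Let $\mathcal H$ be the group of orthogonal matrices which act as the identity on $U^\perp$, and let $\bar P$ be the average of $F_\Sigma$ over $\mathcal H$. Under $\bar P$, the pair $(r,v)$ has the same distribution as under $P$, and $w$ is conditionally uniform. In particular, $w$ has the same first two conditional moments. By uniqueness, the root $\vartheta$ at $\bar P$ is fixed by $\mathcal H$. So for fixed $(r,v)$, the map $w\mapsto\Psi(rw+v,\vartheta)$ is $\mathcal H$-equivariant.

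The group $\mathcal H$ is transitive on the unit sphere of $U$, and the value of this map at $w$ is fixed by the stabilizer of $w$. Its scalar, vector and matrix components therefore have the forms
\[ c_0, \qquad c_1w+v_1, \qquad c_2ww^\tran+c_3\Pi_U+wv_2^\tran+v_3w^\tran+M, \]
where the scalars $c_i$, the vectors $v_i\in U^\perp$ and the matrix $M$ on $U^\perp$ depend only on $(r,v)$. The norm of $\Psi$ does not depend on $w$, so $\Psi$ is integrable under $P$. It follows that $E_P\Psi(x,\vartheta)=E_{\bar P}\Psi(x,\vartheta)=0$. Finally, $\Gamma(\vartheta)$ is $\mathcal H$-invariant, so its first and $(k+1)$th diagonal entries are equal. For $\Sigma$ these entries have ratio $\lambda$.
\hfill$\square$

\begin{remark} \label{Rem:cv}
The distribution $P$ in Theorem \ref{Thrm:Z} does not depend on $\Psi$. At $P$, every uniquely defined estimator in the class is therefore at least as biased as the constant $I_q$. No rule for choosing among them can raise the limit $1/(k+1)$. This includes the median based cross-validation of \cite{TYN}, and even a rule which knows $\Sigma$.
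\end{remark}

\section{Concluding Remarks} \label{Sec:conclude}

These results give the constant $\kappa$ a direct interpretation. To follow $k$ dominant directions in the presence of a fraction $\epsilon$ of outliers, one should take
\[ \frac{k}{1-\epsilon}<\kappa<\frac1\epsilon. \]
The left inequality lets the good data stretch the estimate in $k$ directions. The right one prevents the outliers from stretching it without bound in a direction of their own. The interval is non-empty exactly when $\epsilon<1/(k+1)$, and it then contains $k+1$. For example, in a spiked model with three factors, $\kappa=4$ withstands any contamination below $25\%$ in any dimension. On the other hand, if even one arbitrarily strong collinearity must be followed, no convex shape loss improves on the value $1/q$ of Tyler's original estimator.

The limits in section \ref{Sec:limits} concern M-estimation. They do not apply to the high breakdown estimators of \cite{Rousseeuw,Davies} or to filtering algorithms such as those in \cite{DKK}. We have also not treated M-estimators which are neither orthogonally equivariant nor given by a convex shape loss. Finally, the constants in Theorem \ref{Thrm:ridge} have not been optimized. Finding the smallest possible bias below the threshold, and choosing $k$ from contaminated data, remain open problems.

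\end{document}
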